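# The largest activity space of a daily GPS trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent trajectory model for GPS data, a day is a closed curve with bounded speed, observed with Gaussian error. Its activity space is the smallest region holding a given proportion of the GPS density. We ask which day has the largest activity space. We prove that the circle traveled at full speed is the unique maximizer at every level in $[\delta,1-\delta]$, once the ratio of speed limit to noise exceeds a constant depending only on $\delta$. We also prove that, at every noise level, the circle uniquely maximizes the Shannon entropy of the GPS density and all its Rényi entropies of order above one. The second result follows from an identity showing that these entropies are concave in the squared distances between points of the trajectory.

## 1 Introduction

GPS studies often summarize a person's mobility by the area of an activity space or by the entropy of the visited locations. These summaries grow when a person travels farther, but they also depend on the shape of the route. To interpret them, it helps to know how large they can be for a given amount of travel.

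The framework of Wu, Chen and Dobra (2025) makes this a precise question. Time of day is cyclic in their model and speed is bounded, so each day is a loop of limited length. Measurement error turns the loop into a density, and activity spaces are level sets of that density. Which loop has the largest activity space?

First-order geometry does not decide. A thin tube around a smooth simple loop has an area that depends only on the length of the loop (Hotelling, 1939). Nor is the circle the most dispersed loop in every sense: an out-and-back trip has a larger mean fourth power of chord length (Abrams et al., 2003).

The objective of this paper is to show that the circle is nevertheless the answer. Our results are exact inequalities over all admissible trajectories, including those with corners, stops and self-intersections. The entropy inequality holds at every noise level. The area inequality is proved when the noise is small compared with the daily travel limit.

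### 1.1 Related work

Activity spaces indexed by probability are minimum volume sets (Polonik, 1997). They were developed for GPS data by Chen and Dobra (2020) and Wu, Chen and Dobra (2025, 2026), who focus on estimation. Entropy as a mobility summary is studied by Song et al. (2010) and de Sojo et al. (2026).

The closest geometric results concern averages over pairs of points. Lükő (1966) proved that the circle maximizes the mean of every increasing concave function of squared chord length; see also Abrams et al. (2003) and Exner et al. (2006). This covers Rényi entropy of order two, and Jensen's inequality extends the argument to larger integer orders. Level-set areas, Shannon entropy and non-integer orders are not averages of this kind. To our knowledge, their maximizers have not been identified.

Aishwarya and Li (2024) proved that contracting a distribution before adding Gaussian noise decreases every Rényi entropy. This bounds a loop by an open segment of the same length, but it does not compare a general loop with the circle. Lemma 8 below combines their divergence calculation with the two extra dimensions used by Bezdek and Connelly (2002). We do not claim its consequence for contractions as new.

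For Shannon entropy, concavity in the Gram matrix of a Gaussian channel is known (Payaró and Palomar, 2009; Lamarca, 2009). Theorem 2 extends it to all higher orders by a replica calculation of the kind used for spin glasses.

### 1.2 Outline

Section 2 sets up the model. Section 3 treats the activity space and Section 4 treats entropy. Section 5 allows prescribed stops and random routes, and Section 6 describes what remains open. Assumptions and proofs are in the supplementary material.

## 2 Statistical framework of a daily route

### 2.1 Latent trajectories

Let $d_T(t,t')=\min\{|t-t'|,1-|t-t'|\}$ be the cyclic distance between two times of day. We consider the class $\mathcal S_{\bar v}$ of trajectories $S:[0,1]\to\mathbb R^2$ with
$$|S(t)-S(t')|\le \bar v\,d_T(t,t').$$
It contains every closed route of length at most $\bar v$ traveled at constant speed. One member is
$$S^\circ(t)=\frac{\bar v}{2\pi}(\cos 2\pi t,\ \sin 2\pi t).$$
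We call $S$ *circular* if it is the image of $S^\circ$ under an isometry.

### 2.2 Measures of daily activity

Let $U\sim{\sf Uniform}[0,1]$ and $\epsilon\sim N(0,\sigma^2\mathbb I_2)$ be independent. The *daily GPS density* $f_S$ is the density of $S(U)+\epsilon$. For a random trajectory, the average GPS density is $f_{GPS}=\mathbb E f_S$. The two coincide for a person with a fixed routine.

**Activity space.** For $\rho\in(0,1)$, let $Q_\rho(S)=\{f_S\ge\lambda\}$, where $\lambda$ is chosen so that this set has probability $\rho$. Such a level exists because $f_S$ is analytic and nonconstant. No set of probability $\rho$ has area smaller than $|Q_\rho(S)|$.

**GPS entropy.** The Rényi entropy of order $p$ is
$$h_p(f)=\frac1{1-p}\log\int f^p,$$
with limits $h_1(f)=-\int f\log f$ and $h_\infty(f)=-\log\max f$. The quantity $e^{h_p(f_S)}$ is an effective area that requires no choice of $\rho$.

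## 3 The largest activity space

**Theorem 1.** *For each $\delta\in(0,1/2)$ there is $L_\delta<\infty$ with the following property. Under Assumptions 1 and 2, if $\bar v/\sigma\ge L_\delta$, then*
$$|Q_\rho(S)|\le|Q_\rho(S^\circ)|\qquad\text{for all }S\in\mathcal S_{\bar v}\text{ and }\rho\in[\delta,1-\delta].$$
*Equality at any one such $\rho$ holds only if $S$ is circular.*

The threshold does not depend on the trajectory. Thus, for a long enough daily route, one shape has the largest 50%, 90% and 99% activity spaces simultaneously.

Let $z_\rho$ be the $(1+\rho)/2$ quantile of $N(0,1)$. As $\bar v/\sigma\to\infty$, the maximal area is
$$|Q_\rho(S^\circ)|=2z_\rho\,\sigma\bar v\,(1+o(1)).\tag{1}$$
Every fixed smooth simple loop traveled at full speed has the same leading term as $\sigma\to0$. Theorem 1 decides this tie, uniformly over all competitors.

The proof deforms the circle into the competing trajectory inside $\mathbb R^4$. A competitor that does as well as the circle must be nearly straight on the scale of the noise. For such a curve, uneven turning causes a loss that dominates all remaining terms.

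## 4 The largest GPS entropy

### 4.1 Concavity in squared distances

Set $\sigma=1$. For a continuous $S:[0,1]\to\mathbb R^N$, define $f_S$ using the standard normal density $\phi$ on $\mathbb R^N$, and put
$$I_p(S)=h_p(f_S)-h_p(\phi),\qquad D_S(t,t')=|S(t)-S(t')|^2 .$$
Isometries and additional zero coordinates leave $I_p$ unchanged, so $I_p(S)$ depends only on $D_S$. Given $S_0$ and $S_1$, the trajectory
$$S_\tau=(\sqrt{1-\tau}\,S_0,\ \sqrt\tau\,S_1)$$
has squared distances $(1-\tau)D_{S_0}+\tau D_{S_1}$.

Let $\pi_x$ be the conditional density of $U$ given $S_\tau(U)+\epsilon=x$. Write the Hoeffding decomposition of $\Delta=D_{S_0}-D_{S_1}$ under $\pi_x\otimes\pi_x$ as
$$\Delta(t,t')=a_x+b_x(t)+b_x(t')+g_x(t,t').$$
Here $b_x$ has mean zero and $g_x$ has mean zero in each argument. Denote their second moments by $B_x$ and $G_x$.

**Theorem 2.** *Let $0<p<\infty$, and let $X$ have density proportional to $f_{S_\tau}^p$. Then*
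$$\frac{d}{d\tau}I_p(S_\tau)=-\frac14\mathbb E a_X,\tag{2}$$
$$\frac{d^2}{d\tau^2}I_p(S_\tau)=-\frac{p-1}{16}\operatorname{Var}(a_X)-\frac{p-1}{4p}\mathbb EB_X-\frac1{8p}\mathbb EG_X.\tag{3}$$
*For $p\ge1$, the map $\tau\mapsto I_p(S_\tau)$ is strictly concave unless $D_{S_0}=D_{S_1}$.*

Equation (2) recovers the monotonicity of Aishwarya and Li (2024). Equation (3) lets us compare trajectories when some distances increase and others decrease.

The range $p\ge1$ is sharp for concavity. Take $S_0=0$ and a real-valued $S_1$ such that $S_1(U)$ has mean zero and variance one. At $\tau=0$, the right side of (3) is
$$\frac{(1-p)\operatorname{Var}(S_1(U)^2)-2}{4p}.$$
For any $p<1$, this is positive when the fourth moment is large.

### 4.2 Optimality of the circular route

Let $r_g(S)^2=\mathbb E|S(U)-\mathbb ES(U)|^2$ be the squared radius of gyration.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\bar v,\sigma>0$ there is $c>0$ such that, for all $S\in\mathcal S_{\bar v}$ and $p\in[1,\infty]$,*
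$$h_p(f_{S^\circ})-h_p(f_S)\ \ge\ c\left\{\Big(\frac{\bar v}{2\pi}\Big)^2-r_g(S)^2\right\}\ \ge\ 0 .$$
*The expression in braces vanishes only if $S$ is circular. The same holds for trajectories in $\mathbb R^N$, $N\ge2$.*

For $p=1$, the circular route maximizes the mutual information between the time of day and one GPS record. For $p=\infty$, every other route produces a higher density peak. The theorem can also be read in reverse. The entropy of a daily density map, which contains no ordering of locations, gives a sharp lower bound on the speed needed to produce it.

## 5 Movement with stops and random routes

### 5.1 Prescribed stops

People spend much of the day at anchor locations. We model this with a bounded measurable speed limit $v(t)\ge0$ that vanishes during stops and satisfies $\int v>0$.

**Proposition 4 (Daily schedule).** *Let $1\le p<\infty$. Among closed Lipschitz plane trajectories with $|S'(t)|\le v(t)$ almost everywhere, $h_p(f_S)$ has exactly one maximizer up to isometry. It traces a convex curve, possibly degenerate, at speed $v(t)$.*

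A timetable therefore determines a unique most dispersed arrangement of its anchor locations and the roads between them.

### 5.2 Routes that vary between days

**Proposition 5 (Random routes).** *Let $S$ be a random element of $\mathcal S_{\bar v}$, and let $Q_\rho$ be the activity space of $f_{GPS}$.*

*(a) If $S$ takes at most $K$ values, then $h_p(f_{GPS})\le\log K+h_p(f_{S^\circ})$ for $p\in[1,\infty]$. Under the conditions of Theorem 1, also $|Q_\rho|\le K|Q_\rho(S^\circ)|$.*

*(b) Among all laws with $S(0)=0$ almost surely, $|Q_\rho|$ is maximized for every $\rho$ and $\sigma$ by $S^*(t)=\bar v\,d_T(t,0)\,\nu$, where $\nu$ is a uniformly distributed unit vector.*

The best single route and the best long-run behavior are thus different. With a fixed home and unlimited variation between days, it is optimal to travel straight out and back in a random direction.

## 6 Discussion and future directions

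We have identified the circle as the extremal daily trajectory for activity-space area and for entropy. Three questions remain.

**All levels and all noise.** We conjecture that Theorem 1 holds for every $\rho$ and $\sigma$, but we have not proved this. The conjecture would extend the optimality of the circle to orders $p<1$. The example after Theorem 2 shows that general concavity is unavailable there.

**Size of the threshold.** We have not computed $L_\delta$. A numerical value would be needed to apply Theorem 1 to a particular device.

**Other measurement errors.** Both arguments use the product structure of the Gaussian density. We do not know which other isotropic error laws favor the circle.

---

# SUPPLEMENTARY MATERIAL

**Assumptions (Section A):** the model conditions, notation, and two classical facts about curves.

**Proofs (Section B):** proofs of all results, in the order stated.

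## A Assumptions

**Assumption 1.** The trajectory satisfies $|S(t)-S(t')|\le\bar v\,d_T(t,t')$ for all $t,t'$.

**Assumption 2.** The measurement error is isotropic Gaussian with variance $\sigma^2$ in each coordinate and is independent of $(S,U)$.

By scaling we take $\sigma=1$ and write $\bar v=L=2\pi R$. Then $\gamma(s)=S(s/L)$ is a 1-Lipschitz map on $\mathbb T=\mathbb R/L\mathbb Z$, and we call any such map a *loop*. Let $d=d(s,s')$ be the distance on $\mathbb T$, and let $D_\gamma(s,s')=|\gamma(s)-\gamma(s')|^2$. For the unit-speed circle $\gamma^\circ$,
$$D_\circ=4R^2\sin^2\frac{d}{2R}\ \ge\ \max\Big\{\frac{4d^2}{\pi^2},\ d^2-\frac{d^4}{12R^2}\Big\}.\tag{4}$$
A doubly covered segment counts as a convex curve.

**Lemma 6** (Lükő, 1966; Abrams et al., 2003). *For every loop $\gamma$ in $\mathbb R^N$ and every $u$,*
$$\int_{\mathbb T}(D_\circ-D_\gamma)(s,s+u)\,ds\ge0.$$
*If equality holds for all $u$, then $\gamma$ is circular.*

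**Proof.** Write $\gamma(s)=\sum_j\hat\gamma_je^{ijs/R}$. The speed bound gives $\sum j^2|\hat\gamma_j|^2\le R^2$. The integral equals
$$4L\Big\{R^2\sin^2\frac u{2R}-\sum_j|\hat\gamma_j|^2\sin^2\frac{ju}{2R}\Big\},$$
and $|\sin jx|\le|j||\sin x|$. Equality forces unit speed and $\hat\gamma_j=0$ for $|j|\ge2$, which gives a circle. $\square$

**Lemma 7** (Reshetnyak, 1968; Sallee, 1973). *For every loop $\gamma$ in $\mathbb R^N$ there is a convex unit-speed plane loop $\gamma^*$ on $\mathbb T$ with $D_{\gamma^*}\ge D_\gamma$.*

**Proof.** For unit-speed $\gamma$ this is the cited theorem; see also Abrams et al. (2003, Section 5). Otherwise, first append a coordinate with derivative $\pm(1-|\gamma'|^2)^{1/2}$, changing the sign at a time that makes it periodic. The new loop has unit speed, and no distance decreases. $\square$

## B Proofs

### B.1 Proof of Theorem 1

Let $k(x)=e^{-|x|^2/2}$ in any dimension, and define
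$$F_\gamma(x)=\int_{\mathbb T}k(x-\gamma(s))\,ds.$$
For a plane loop, $F_\gamma=2\pi Lf_S$, and we set
$$M_\gamma(\lambda)=\int_{\mathbb R^2}(F_\gamma-\lambda)_+ .$$
We write $F_\circ$ and $M_\circ$ for the circle. Fix a compact interval $\Lambda\subset(0,\sqrt{2\pi})$. The main task is to show that, for $R\ge R_0(\Lambda)$,
$$M_\gamma(\lambda)>M_\circ(\lambda)\quad\text{for all }\lambda\in\Lambda\text{ and all non-circular plane loops }\gamma.\tag{5}$$

Choose compact intervals $\Lambda\subset\Lambda'\subset\Lambda''\subset(0,\sqrt{2\pi})$, each in the interior of the next. For $\lambda\in\Lambda$ and small $\xi>0$, let $\chi\le1/\xi$ be a smooth probability density, symmetric about $\lambda$ and supported in $[\lambda-\xi,\lambda+\xi]\subset\Lambda'$. Positive constants $c,C$ depend only on the three intervals, and never on $R,\gamma,\lambda$ or $\xi$. We take $R$ large in terms of these constants.

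Put $\Phi(y)=\int(y-z)_+\chi(z)\,dz$. The difference $\Phi(y)-(y-\lambda)_+$ lies in $[0,\xi]$ and vanishes below $\Lambda'$. Since $\int F_\gamma=2\pi L$,
$$0\le\int\Phi(F_\gamma)-M_\gamma(\lambda)\le CR\xi.\tag{6}$$
For a loop $\Gamma$ in $\mathbb R^4$, define
$$W_\Gamma(s,s')=\int_{\mathbb R^4}\chi(F_\Gamma(x))\,k(x-\Gamma(s))\,k(x-\Gamma(s'))\,dx\ \ge0 .$$

**Lemma 8 (Interpolation).** *Let $\gamma_0,\gamma_1$ be plane loops, $\Gamma_\tau=(\sqrt{1-\tau}\,\gamma_0,\sqrt\tau\,\gamma_1)$ and $\Delta=D_{\gamma_0}-D_{\gamma_1}$. Then*
$$\int\Phi(F_{\gamma_1})-\int\Phi(F_{\gamma_0})=\frac1{8\pi}\int_0^1\iint\Delta\,W_{\Gamma_\tau}\,ds\,ds'\,d\tau .$$
*In particular, $\Delta\ge0$ implies $M_{\gamma_1}(\lambda)\ge M_{\gamma_0}(\lambda)$.*

**Proof.** Let $\Psi(y)=y\Phi'(y)$. Polar coordinates in the two unused dimensions give
$$\int_{\mathbb R^4}\Psi(F_{\Gamma_j})=2\pi\int_{\mathbb R^2}\Phi(F_{\gamma_j}),\qquad j=0,1.$$
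For $0<\tau<1$ write $F=F_{\Gamma_\tau}$. Let $\langle\cdot\rangle$ average over independent times with density $k(x-\Gamma_\tau(s))/F(x)$, and let a dot denote $\partial_\tau$. Then $\dot F=-\operatorname{div}(FY)$ with $Y=\langle\dot\Gamma_\tau\rangle$, and
$$\operatorname{div}Y=\langle\dot\Gamma_\tau\cdot\Gamma_\tau\rangle-\langle\dot\Gamma_\tau\rangle\cdot\langle\Gamma_\tau\rangle=-\tfrac14\langle\Delta\rangle .$$
Since $y\Psi'(y)-\Psi(y)=y^2\chi(y)$, integration by parts gives
$$\frac d{d\tau}\int\Psi(F)=-\int F^2\chi(F)\operatorname{div}Y=\frac14\iint\Delta\,W_{\Gamma_\tau}.$$
Integrate over $\tau$. The last assertion follows from (6) as $\xi\to0$. $\square$

We next describe $F_\Gamma$ near an almost straight part of a loop in $\mathbb R^4$. We use the growth condition
$$|\{s:|\Gamma(s)-x|\le r\}|\le10r\qquad\text{for all }x\text{ and }r>0.\tag{7}$$
For a small constant $\alpha$, call $s$ *flat* for $\Gamma$ if there is a unit vector $\nu$ such that

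- $|\Gamma(s+u)-\Gamma(s)-u\nu|\le\alpha$ for $|u|\le1/\alpha$, and
- $|\Gamma(s')-\Gamma(s)|\ge1/(2\alpha)$ whenever $d(s,s')\ge1/\alpha$.

Call a function $F$ *regular* on a set if $|\nabla F|+|\nabla^2F|\le C_0$ on that set and $|\nabla F|\ge c_0$ at those of its points where $F\in\Lambda''$.

**Lemma 9 (Flat points).** *There are positive constants $\alpha,r_0,c_0,C_0$ such that every loop in $\mathbb R^4$ satisfying (7) has the following properties.*

*(a) $F_\Gamma$ is regular on a set $\Omega$ if every $s$ with $\operatorname{dist}(\Gamma(s),\Omega)\le r_0$ is flat.*

*(b) If $s$ is flat and $d(s,s')\le1$, then $W_\Gamma(s,s')\ge c$.*

**Proof.** By (7), the first two derivatives of $F_\Gamma$ are bounded. Also, the part of the loop at distance at least $r$ from $x$ contributes at most $Ce^{-r^2/4}$ to $F_\Gamma(x)$ and to its gradient. Hence $F_\Gamma(x)\in\Lambda''$ forces $x$ to be within a fixed distance $r_0$ of the loop.

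Suppose $s$ is flat, and let $n(x)$ be the distance from $x$ to the line $\Gamma(s)+\mathbb R\nu$. On any ball of fixed radius about $\Gamma(s)$, the $C^1$ distance between $F_\Gamma$ and $\sqrt{2\pi}\,e^{-n^2/2}$ tends to zero with $\alpha$, uniformly in $\Gamma$. Indeed, times within $1/\alpha$ of $s$ contribute an error $O(\alpha)$, and the tail bound handles the others.

The gradient of this limiting profile is bounded below wherever its value lies in a compact subset of $(0,\sqrt{2\pi})$. Taking $\alpha$ small proves (a).

For (b), take a cylinder of fixed size made of parallel segments that start near $\Gamma(s)$ and are orthogonal to $\nu$. Choose it, and then $\alpha$, so that $F_\Gamma$ passes from above $\Lambda'$ to below $\Lambda'$ on each segment. The integral of $\chi(F_\Gamma)$ along each segment is then at least $1/C_0$. Both factors $k$ are bounded below on the cylinder. $\square$

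**Lemma 10 (Integrals near a level set).** *Let $B$ be a unit ball in $\mathbb R^4$, and let $F_0,F_1$ be regular on the concentric ball $2B$. Then $\int_B\chi(F_0)\le C$, and for $\zeta\in C^1_c(B)$,*
$$\Big|\int\zeta\,\{\chi(F_1)-\chi(F_0)\}\Big|\le C\|\zeta\|_{C^1}\|F_1-F_0\|_{C^1(2B)} .$$

**Proof.** Each point of $B$ with $F_0\in\Lambda'$ is the center of a ball of fixed radius on which one directional derivative is at least $c_0/2$. Integrating first in that direction bounds the integral of $\chi(F_0)$ over that ball. A bounded number of these balls cover the relevant points. This proves the first claim, and it uses the lower gradient bound only where $F_0\in\Lambda'$.

Let $G=F_1-F_0$. If $\|G\|_{C^1(2B)}$ exceeds a small constant, the second claim follows from the first. Otherwise put $F_t=F_0+tG$. Wherever $F_t\in\Lambda'$, we have $F_0\in\Lambda''$ and hence $|\nabla F_t|\ge c_0/2$. So the first claim applies to $F_t$. Finally,
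$$\frac d{dt}\int\zeta\,\chi(F_t)=-\int\chi(F_t)\operatorname{div}\Big(\zeta G\,\frac{\nabla F_t}{|\nabla F_t|^2}\Big),$$
which is at most $C\|\zeta\|_{C^1}\|G\|_{C^1(2B)}$ in absolute value. $\square$

For a convex unit-speed plane loop we may write, after a reflection, $\gamma'=e^{i\theta}$ with $\theta$ nondecreasing and $\theta(s+L)=\theta(s)+2\pi$. The increase of $\theta$ along an arc is the angle by which that arc *turns*. Define
$$E=\iint_{d\le1}(d^2-D_\gamma)\,ds\,ds' .$$

**Lemma 11 (Convex loops).** *Let $L\ge4$.*

*(a) For $1\le\ell\le L/2$, every arc of length $\ell$ turns by at most $C\sqrt{\ell E}$.*

*(b) If every arc of length $\ell$ turns by at most $1$, then $|\gamma(s)-\gamma(s')|\ge\frac12\min\{d,\ell\}$.*

**Proof.** An arc of length at most one turns by at most $3\pi/2$. Otherwise the complementary arc would have a chord of length at least $(L-1)/\sqrt2>1$. Now use $1-\cos x\ge cx^2$ on $[0,3\pi/2]$ in the identity
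$$D_\gamma(s,s+u)=\iint_{[0,u]^2}\cos\{\theta(s+v)-\theta(s+v')\}\,dv\,dv'.\tag{8}$$
Keeping $u\in[\frac34,1]$, $v\in[0,\frac14]$ and $v'\in[\frac12,\frac34]$, and using monotonicity, we obtain
$$E\ge c\int_{\mathbb T}\{\theta(s+\tfrac14)-\theta(s)\}^2ds.$$
Monotonicity also gives
$$\theta(s+\ell)-\theta(s)\le4\int_{s-1/4}^{s+\ell}\{\theta(v+\tfrac14)-\theta(v)\}\,dv.$$
The Cauchy–Schwarz inequality proves (a).

For (b), one of the two open arcs between $s$ and $s'$ turns by at most $\pi$. Rotate the loop so that the infimum and supremum of $\theta$ on this arc are opposite numbers. Then $\cos\theta\ge0$ on the arc, and the chord is at least $\int\cos\theta$. The arc contains a subarc of length $\min\{d,\ell\}$ on which $\theta$ takes both nonpositive and nonnegative values. On that subarc $|\theta|\le1$, so $\cos\theta\ge1/2$. $\square$

We now prove (5). Suppose that $M_\gamma(\lambda)\le M_\circ(\lambda)$ for some $\lambda\in\Lambda$. Set
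$$\Gamma_\tau=(\sqrt{1-\tau}\,\gamma^\circ,\sqrt\tau\,\gamma),\qquad W_\tau=W_{\Gamma_\tau},\qquad\Delta=D_\circ-D_\gamma.$$
By Lemma 8 and (6), for every small $\xi$,
$$\int_0^1\iint\Delta\,W_\tau\le CR\xi.\tag{9}$$

A convex curve has length at most $2\pi r$ inside a disk of radius $r$. Hence $\Gamma_\tau$ satisfies (7) when $\tau\le1/2$, and for all $\tau$ when $\gamma$ is convex.

There is also a constant $\tau_0\in(0,1/2)$ such that every $s$ is flat when $\tau\le\tau_0$. To see this, take $\nu=((\gamma^\circ)'(s),0)$. The error in the first flatness condition is at most $|u|(\tau+\sqrt\tau)+u^2/(2R)$, and the second condition follows from (4). By Lemma 9(b),
$$W_\tau(s,s')\ge c\qquad\text{for }\tau\le\tau_0\text{ and }d\le1.\tag{10}$$

In Steps 1–3, we assume that $\gamma$ is convex and has unit speed.

**Step 1 (A preliminary bound).** By (4), $\Delta\ge(d^2-D_\gamma)-d^4/(12R^2)$, where $d^2-D_\gamma\ge0$. By (10), the positive part of $\Delta$ contributes at least $cE-C/R$ to (9).

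Where $\Delta<0$, we have $|\Delta|\le d^4/(12R^2)$ and $D_{\Gamma_\tau}\ge D_\circ\ge d^2/4$. Since
$$k(x-a)k(x-b)\le e^{-|x-a|^2/4}e^{-|a-b|^2/8},$$
at such pairs we have
$$W_\tau(s,s')\le e^{-d^2/32}V_\tau(s),\qquad V_\tau(s)=\int\chi(F_{\Gamma_\tau}(x))\,e^{-|x-\Gamma_\tau(s)|^2/4}dx .$$
Thus (9) implies
$$E\le C\Big\{\frac1R+R\xi+\frac1{R^2}\int_0^1\!\int_{\mathbb T}V_\tau(s)\,ds\,d\tau\Big\}.\tag{11}$$

Take $\xi=R^{-5/4}$ and $\ell=R^{1/2}$. Call $(s,\tau)$ *good* if
$$\tau\le1-R^{-1/2}\quad\text{and}\quad\theta(s+2\ell)-\theta(s-2\ell)\le\alpha^2.$$
The last difference has integral $8\pi\ell$ over $\mathbb T$. So the pairs that are not good have measure at most $CR^{1/2}$. For them we use $V_\tau(s)\le C/\xi$.

Let $(s,\tau)$ be good and let $d(s,s_1)\le\ell$. Both $\gamma$ and $\gamma^\circ$ turn by at most $\alpha^2$ on $[s_1-\ell,s_1+\ell]$. This gives the first flatness condition at $s_1$. It also gives $|\Gamma_\tau(s')-\Gamma_\tau(s_1)|\ge d(s_1,s')/2$ when $d(s_1,s')\le\ell$. When $d(s_1,s')\ge\ell$, the circular component alone makes this distance at least $R^{1/4}/2$. Therefore $s_1$ is flat.

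By the same estimate, times farther than $\ell$ from $s$ are mapped at least $R^{1/4}/2$ away from $\Gamma_\tau(s)$. By Lemma 9(a), $F_{\Gamma_\tau}$ is regular on the ball of radius $R^{1/4}/3$ about $\Gamma_\tau(s)$. Summing the first bound of Lemma 10 over unit balls gives
$$V_\tau(s)\le C+C\xi^{-1}e^{-c\sqrt R}\le C.$$
The integral in (11) is therefore at most $CR+CR^{7/4}$, and $E\le CR^{-1/4}$.

**Step 2 (Improving the bound).** By Lemma 11(a), every arc of length $2/\alpha$ now turns by at most $\alpha^2$. Together with Lemma 11(b) and (4), this makes every $s$ flat for every $\tau$.

Hence $F_{\Gamma_\tau}$ is regular on all of $\mathbb R^4$, and $V_\tau\le C$ for every $\xi$. Letting $\xi\to0$ in (11) gives $E\le C/R$. Applying Lemma 11 again, with $\ell=cR$ in part (b), yields
$$\theta(s+u)-\theta(s)\le C\sqrt{\frac{1+u}R}\quad(0\le u\le L/2),\qquad D_{\Gamma_\tau}\ge c\,d^2.\tag{12}$$

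**Step 3 (Exact comparison).** The function $\eta(s)=\theta(s)-s/R$ is periodic. With norms in $L^2(\mathbb T)$, set
$$\omega(u)=\|\eta(\cdot+u)-\eta\|_2,\qquad H^2=\int_0^{1/2}\omega(u)^2du,$$
$$J(s,u)=\int_{|v|\le|u|}|\eta(s+v)-\eta(s)|\,dv .$$
For $0\le u\le1/4$, averaging $\omega(u)\le\omega(v)+\omega(u+v)$ over $v\in[0,1/4]$ gives $\omega(u)\le CH$. Subadditivity then gives $\omega(u)\le C(1+|u|)H$ for all $u$, so
$$\|J(\cdot,u)\|_2\le C(1+u^2)H.\tag{13}$$

For each $\tau$, decompose
$$\iint\Delta W_\tau=\underbrace{\iint\Delta W_0}_{(I)}+\underbrace{\iint\Delta\,(W_\tau-W_0)}_{(II)} .$$
By symmetry it suffices to consider pairs $(s,s+u)$ with $0\le u\le L/2$. By (8),
$$\Delta(s,s+u)=\iint_{[0,u]^2}\{\cos\varphi-\cos(\varphi+\kappa)\}\,dv\,dv',\tag{14}$$
where $\varphi=(v-v')/R$ and $\kappa=\eta(s+v)-\eta(s+v')$. By (12), both $|\varphi|$ and $|\varphi+\kappa|$ are at most $C\sqrt{(1+u)/R}$.

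**Term (I).** By the symmetry of the circle, $W_0(s,s+u)$ depends only on $u$. By Lemma 6, every $u$ makes a nonnegative contribution.

For $u\le1$ both angles in (14) lie in $[-1,1]$, so
$$\cos\varphi-\cos(\varphi+\kappa)\ge\kappa\sin\varphi+\kappa^2/4.$$
Since $\int_{\mathbb T}\kappa\,ds=0$, for $u\in[3/4,1]$ we get
$$\int_{\mathbb T}\Delta(s,s+u)\,ds\ge\frac14\iint_{[0,u]^2}\omega(v-v')^2\,dv\,dv'\ge\frac{H^2}8 .$$
With (10), this proves $(I)\ge cH^2$.

**Term (II).** By (14) and the bound on the angles,
$$|\Delta(s,s+u)|\le CR^{-1/2}(1+u)^2J(s,u).\tag{15}$$

Fix $s$ and $\tau$. Let $\tilde\gamma$ be the circle with $\tilde\gamma(s)=\gamma(s)$ and $\tilde\gamma'(s+v)=e^{i(\theta(s)+v/R)}$. The loop $\tilde\Gamma=(\sqrt{1-\tau}\,\gamma^\circ,\sqrt\tau\,\tilde\gamma)$ has squared distances $D_\circ$, so it is congruent to $\Gamma_0$. Hence $W_{\tilde\Gamma}=W_0$ and $F_{\tilde\Gamma}$ is regular.

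Write $y=\Gamma_\tau(s)=\tilde\Gamma(s)$. For $|v|\le L/2$, the points $a=\Gamma_\tau(s+v)$ and $b=\tilde\Gamma(s+v)$ satisfy $|a-b|\le J(s,v)$. By (4) and (12), both are at distance at least $c|v|$ from $y$. Thus $q_v(x)=k(x-a)-k(x-b)$ satisfies
$$\begin{aligned}|q_v|+|\nabla q_v|&\le C|a-b|\big(e^{-|x-a|^2/4}+e^{-|x-b|^2/4}\big)\\&\le CJ(s,v)\,e^{-cv^2}e^{|x-y|^2/8}.\end{aligned}\tag{16}$$
The last step uses $|x-a|^2/4+|x-y|^2/8\ge|a-y|^2/12$, and likewise for $b$.

Integrating over $v$ shows that $F_{\Gamma_\tau}-F_{\tilde\Gamma}$ and its gradient are bounded by $C\beta(s)e^{|x-y|^2/8}$, where
$$\beta(s)=\int_{|v|\le L/2}J(s,v)e^{-cv^2}dv.$$
By (13), $\|\beta\|_2\le CH$. Next,
$$\begin{aligned}(W_\tau-W_0)(s,s+u)={}&\int\{\chi(F_{\Gamma_\tau})-\chi(F_{\tilde\Gamma})\}\,k(x-y)\,k(x-\Gamma_\tau(s+u))\,dx\\&+\int\chi(F_{\tilde\Gamma})\,k(x-y)\,q_u(x)\,dx .\end{aligned}$$
In the first integral, the product of the two kernels and the gradient of that product are at most $Ce^{-cu^2}e^{-|x-y|^2/4}$. Take a lattice partition of unity supported in unit balls. Apply the second bound of Lemma 10 to the first integral. Apply its first bound and (16) to the second integral. The sums over balls converge because of the Gaussian factors, giving
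$$|W_\tau-W_0|(s,s+u)\le Ce^{-cu^2}\{\beta(s)+J(s,u)\}.$$
Combining this with (13), (15) and the Cauchy–Schwarz inequality in $s$, we get
$$|(II)|\le CR^{-1/2}H^2\int_0^\infty(1+u)^6e^{-cu^2}du\le CR^{-1/2}H^2 .$$

For large $R$, the two terms together are at least $cH^2$, uniformly in $\tau$ and $\xi$. Letting $\xi\to0$ in (9) gives $H=0$. Hence $\eta$ is constant almost everywhere, and $\gamma$ is circular.

**Step 4 (General loops).** Now let $\gamma$ be any plane loop with $M_\gamma(\lambda)\le M_\circ(\lambda)$, and take $\gamma^*$ from Lemma 7. By Lemma 8, $M_{\gamma^*}(\lambda)\le M_\gamma(\lambda)$. Steps 1–3 show that $\gamma^*$ is circular, so $\Delta=D_\circ-D_\gamma\ge0$.

Letting $\xi\to0$ in (9) and using (10) gives $\Delta=0$ whenever $d\le1$. Each unit arc of $\gamma$ is thus an isometric image of the corresponding arc of $\gamma^\circ$. Overlapping arcs share three non-collinear points, so their isometries agree. Hence $\gamma$ is circular, which proves (5).

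**Step 5 (Areas).** As $R\to\infty$, the value of $F_\circ$ at radius $R+n$ tends to $\sqrt{2\pi}e^{-n^2/2}$ and is bounded by $Ce^{-n^2/4}$. Dominated convergence in polar coordinates gives (1) and
$$\frac{M_\circ(\lambda)}L\to\mu(\lambda)=\int_{\mathbb R}(\sqrt{2\pi}e^{-n^2/2}-\lambda)_+\,dn .$$
The convergence in (1) is uniform on $[\delta,1-\delta]$, because the areas are monotone in $\rho$ and the limit is continuous.

We have $\mu(0+)=2\pi$ and $\sqrt{2\pi}\,\rho<2z_\rho$. So we can choose $\Lambda=[\lambda_1,\lambda_2]\subset(0,\sqrt{2\pi})$, depending only on $\delta$, such that for large $R$ and all $\rho\in[\delta,1-\delta]$,
$$M_\circ(\lambda_1)>m,\qquad m/\lambda_2<|Q_\rho(S^\circ)|,\qquad\text{where }m=2\pi L\rho .$$

Let $S$ be non-circular and write $Q_\rho(S)=\{F_\gamma\ge\lambda\}$. Then $M_\gamma(\lambda)=m-\lambda|Q_\rho(S)|$.

- If $\lambda<\lambda_1$, then (5) gives $m\ge M_\gamma(\lambda_1)>M_\circ(\lambda_1)>m$, which is impossible.
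- If $\lambda>\lambda_2$, then $|Q_\rho(S)|\le m/\lambda_2<|Q_\rho(S^\circ)|$.
- If $\lambda\in\Lambda$, then (5) gives
$$m-\lambda|Q_\rho(S)|>M_\circ(\lambda)\ge\int_{Q_\rho(S^\circ)}(F_\circ-\lambda)=m-\lambda|Q_\rho(S^\circ)|.$$

In each possible case $|Q_\rho(S)|<|Q_\rho(S^\circ)|$. $\square$

### B.2 Proof of Theorem 2

Fix $0<\tau<1$ and write $f=f_{S_\tau}$. Let $t_1,t_2,\ldots$ be independent with density $\pi_x$, and denote their expectation by $\langle\cdot\rangle_x$. Put
$$y_i=S_\tau(t_i),\qquad\Delta_{ij}=\Delta(t_i,t_j),\qquad[\psi]=\int f(x)^p\langle\psi\rangle_x\,dx .$$
If $\psi$ involves only $t_1,\dots,t_l$, then
$$[\psi]=\int f^{p-l}\int\psi\prod_{i\le l}\phi(x-y_i)\,dt\,dx.$$
The trajectories are bounded, so $f^p$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

For a vector-valued $u(t_1,\dots,t_l)$ and $i\le l$, the identity $\int\operatorname{div}(f^p\langle u\rangle_x)\,dx=0$ can be written as
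$$p\,[u\cdot(x-y_i)]=\Big[u\cdot\Big\{\sum_{j\le l}(y_j-y_i)+(p-l)(y_{l+1}-y_i)\Big\}\Big].\tag{17}$$

Let $\psi(t_1,\dots,t_m)$ be bounded and free of $\tau$, and put $q=p-m$. Direct differentiation gives
$$\frac d{d\tau}[\psi]=\sum_{i\le m}[\psi\,\dot y_i\cdot(x-y_i)]+q\,[\psi\,\dot y_{m+1}\cdot(x-y_{m+1})].$$
Apply (17) with $l=m$ to the sum and with $l=m+1$ to the last term. Note that
$$\dot y_i\cdot(y_j-y_i)+\dot y_j\cdot(y_i-y_j)=\Delta_{ij}/2,$$
and that $t_{m+1}$ and $t_{m+2}$ are exchangeable. We obtain
$$2p\frac d{d\tau}[\psi]=\Big[\psi\Big\{\sum_{i<j\le m}\Delta_{ij}+q\sum_{i\le m}\Delta_{i,m+1}+\frac{q(q-1)}2\Delta_{m+1,m+2}\Big\}\Big].\tag{18}$$

**First derivative.** With $m=0$, equation (18) reads $\frac d{d\tau}[1]=\frac{p-1}4[\Delta_{12}]$. Since $\mathbb Ea_X=[\Delta_{12}]/[1]$, this proves (2) for $p\ne1$. For $p=1$, integrate (2) over $\tau$ and let $p\to1$ by dominated convergence.

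**Second derivative.** The Hoeffding decomposition gives
$$\langle\Delta_{12}^2\rangle_x=a_x^2+2B_x+G_x,\qquad\langle\Delta_{12}\Delta_{13}\rangle_x=a_x^2+B_x,\qquad\langle\Delta_{12}\Delta_{34}\rangle_x=a_x^2 .$$
With $m=2$ and $\psi=\Delta_{12}$, equation (18) becomes
$$2p\frac d{d\tau}[\Delta_{12}]=\int f^p\Big\{\frac{p(p-1)}2a_x^2+2(p-1)B_x+G_x\Big\}dx .$$
By the quotient rule,
$$\frac d{d\tau}\mathbb Ea_X=\frac{p-1}4\operatorname{Var}(a_X)+\frac{p-1}p\mathbb EB_X+\frac1{2p}\mathbb EG_X ,$$
which proves (3). Both formulas extend to $\tau=0$ and $\tau=1$ by continuity.

**Strictness.** Suppose $G_x=0$ for some $x$. Since $\pi_x>0$ and $\Delta$ is continuous, $\Delta(t,t')=a_x+b_x(t)+b_x(t')$ everywhere. Setting $t=t'$ gives $b_x\equiv-a_x/2$, and hence $\Delta\equiv0$. $\square$

### B.3 Proof of Theorem 3

Let $1\le p<\infty$, and apply Theorem 2 with $S_0=S^\circ$ and $S_1=S$. A concave function lies below its tangent at zero, so
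$$h_p(f_{S^\circ})-h_p(f_S)\ge\frac14\iint\Delta(t,t')\,w_p(t,t')\,dt\,dt',\qquad w_p(t,t')=\mathbb E\{\pi_X(t)\pi_X(t')\}.$$
At $\tau=0$ the unused coordinates do not affect $\pi_x$. We may therefore take $X$ to have density proportional to $f_{S^\circ}^p$. Rotational symmetry shows that $w_p$ depends only on $t'-t$ modulo one.

Reweighting $f_{S^\circ}$ by $f_{S^\circ}^{p-1}$ cannot decrease the probability of an upper level set. So $X$ lies in the compact set $Q_{1/2}(S^\circ)$ with probability at least $1/2$. On that set $\pi_x(t)$ is bounded below. Hence $w_p\ge2c$ for some $c>0$ that does not depend on $p$.

By Lemma 6, the integral of $\Delta$ at each fixed lag is nonnegative. Therefore
$$h_p(f_{S^\circ})-h_p(f_S)\ge\frac c2\iint\Delta=c\,\{r_g(S^\circ)^2-r_g(S)^2\}\ge0 ,$$
and $r_g(S^\circ)=\bar v/(2\pi)$. Letting $p\to\infty$ gives the remaining case. If $\iint\Delta=0$, continuity gives equality in Lemma 6 at every lag, so $S$ is circular. The argument is the same in $\mathbb R^N$. $\square$

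### B.4 Proof of Proposition 4

Let $\ell(t)=\int_0^tv$ and $L=\ell(1)$. The admissible trajectories are exactly the maps $\gamma\circ\ell$ with $\gamma$ a plane loop on $\mathbb R/L\mathbb Z$. After fixing $\gamma(0)=0$, a maximizer exists by the Arzelà–Ascoli theorem and dominated convergence.

By (2), replacing a loop $\gamma$ in any dimension by the plane loop $\gamma^*$ of Lemma 7 does not decrease $I_p(\gamma\circ\ell)$. Hence some maximizer is convex and moves at speed $v(t)$.

Suppose two maximizers had different squared distances. Their interpolation at $\tau=1/2$ obeys the same speed limit in $\mathbb R^4$. By Theorem 2 it has strictly larger $I_p$. Lemma 7 then produces a better plane trajectory, a contradiction. All maximizers therefore have the same distances and differ by an isometry. $\square$

### B.5 Proof of Proposition 5

(a) Write $f_{GPS}=\sum_{j\le K}w_jf_{S_j}$. For $1<p<\infty$, Theorem 3 gives
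$$\int f_{GPS}^p\ge\sum_jw_j^p\int f_{S_j}^p\ge K^{1-p}\int f_{S^\circ}^p .$$
The cases $p=1$ and $p=\infty$ follow by taking limits. The set $\bigcup_jQ_\rho(S_j)$ has probability at least $\rho$ under $f_{GPS}$, so Theorem 1 gives the area bound.

(b) The density of $S^*(U)$ is $1/(\pi\bar v|x|)$ on the disk of radius $\bar v/2$. A convolution of radially nonincreasing densities is radially nonincreasing. So the activity space $Q^*_\rho$ of this law is a disk centered at the origin.

The probability $P(y+\epsilon\in Q_\rho^*)$ is nonincreasing in $|y|$. Every admissible trajectory satisfies $|S(t)|\le\bar v\,d_T(t,0)=|S^*(t)|$. Hence $P(S(U)+\epsilon\in Q^*_\rho)\ge\rho$, and $|Q_\rho|\le|Q^*_\rho|$. $\square$
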